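# On the Arity Hierarchy of Graph Neural Networks with Node Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether node identifiers or random features can replace high-arity representations in graph neural networks. Identifiers make even message-passing networks universal, so arguments based on the Weisfeiler–Leman test no longer apply. Our first result is that the arity hierarchy nevertheless remains strict at every level once depth and width are bounded. For each $k\ge2$, we give a graph problem that a small anonymous network of arity $k+1$ solves, but for which networks of arity $k$ with identifiers and $w$ bits per tuple need depth $\Omega(\log n/\log(w\log n))$. The bound allows arbitrary update functions, randomness, max pooling, and numerically stable sums and attention. Our second result covers exact real arithmetic, where we prove a polynomial depth bound that is tight at constant width.

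## 1 Introduction

There are two standard ways to make a graph neural network (GNN) more expressive than the Weisfeiler–Leman (WL) test. One is to compute on $k$-tuples of nodes, at a cost of $n^k$ per layer (Morris et al., 2019; Maron et al., 2019). The other is to give nodes identifiers or random features. This is much cheaper, and it yields universal models when their size is unrestricted (Loukas, 2020; Abboud et al., 2021). Does higher arity still help once identifiers are available?

This is an instance of a challenge posed by Morris et al. (2024, II.3 and II.5): to compare the resources needed by architectures that separate the same graphs. The usual tools do not answer it. WL arguments need indistinguishable nodes. Communication arguments need the input to be larger than the information exchanged in a layer, which fails for graphs from arity three on. Circuit complexity gives separations for networks with constantly many bits per tuple (Rossman, 2008), but such a network cannot store an identifier.

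We show that each additional unit of arity helps. In particular, detecting an $r$-clique of total weight zero requires arity exactly $r$ among networks of constant depth with $n^{o(1)}$ bits per tuple. We also prove lower bounds for dominating sets and cliques in unweighted graphs. Our proofs plant a solution whose proper parts look random, and then show that no unit of the network is ever sensitive to all of its parts.

We then turn to sum pooling. The same bounds hold for networks that tolerate small relative errors in their sums. For exact real arithmetic we prove a separate hierarchy theorem by counting derivatives.

## 2 Graph Problems and Networks with Identifiers

An input graph has node set $V=[n]$ and a feature $X(u,v)$ for each ordered pair. The feature records adjacency and any edge weight, and $X(u,u)$ is the feature of node $u$. Logarithms have base two. The arities $k$ and $r$ are constants, and asymptotic notation may depend on them.

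**Definition 2.1 (Network with identifiers).** A network of arity $k$, depth $D$ and width $w$ keeps a state $h_l(\mathbf v)\in\{0,1\}^w$ for each $\mathbf v\in V^k$, starting from $h_0=0$. Each of its $D$ layers has one of two types.

- A *local layer* computes
$$h_l(\mathbf v)=\phi_{l,\mathbf v}\Big(\big(h_{l-1}(v_{\pi(1)},\dots,v_{\pi(k)})\big)_{\pi:[k]\to[k]},\ \big(X(v_i,v_j)\big)_{i,j\in[k]}\Big),$$
where $\phi_{l,\mathbf v}$ is an arbitrary function.
- A *pooling layer* splits the state into channels, read as integers. Each channel is either kept or replaced by its maximum over the tuples $(v_1,\dots,v_{k-1},u)$, $u\in V$.

The output is the first bit of $h_D(1,\dots,1)$. The local maps may depend on $n$ and may be jointly random, independently of the input. The network *decides* a problem if it is correct on each $n$-node input with probability at least $2/3$.

Since $\phi_{l,\mathbf v}$ depends on $\mathbf v$, the definition includes all identifiers, positional encodings and random features that are chosen independently of the graph. There is no limit on the number of parameters. We call a network *anonymous* if it is deterministic and $\phi_{l,\mathbf v}$ depends on $\mathbf v$ only through the equalities among its entries.

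Our layers follow those of Neural Logic Machines (Dong et al., 2019). Message passing with global readout has arity two. A higher-order GNN on $(k-1)$-tuples has arity $k$, with a constant-factor change in depth (Luo et al., 2022, Theorem 2.1 and its proof). Sum pooling and attention are added in Section 4.

We study three problems.

- **Zero-Weight $r$-Clique.** Given integer edge weights of absolute value at most $n^{r+1}$, is there an $r$-clique whose weights sum to zero?
- **$r$-Dominating Set.** In an unweighted graph, are there $r$ nodes such that every other node is adjacent to one of them?
- **$r$-Clique.** Does an unweighted graph contain an $r$-clique?

## 3 Expressiveness of Networks with Identifiers

**Lower Bounds.** Our main theorem limits the depth and width of any network whose arity is too small.

**Theorem 3.1 (Depth–width lower bound).** Let $k\ge2$. Suppose that a network of arity $k$, depth $D$ and width $w$ decides one of the following problems:

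- (a) Zero-Weight $r$-Clique, with $r>k$;
- (b) $r$-Dominating Set, with $r>k$;
- (c) $r$-Clique, with $r>2k$.

Then
$$D=\Omega\left(\frac{\log n}{\log(w\log n)}\right).$$

Thus constant depth requires $n^{\Omega(1)}$ bits per tuple, and polylogarithmic width requires depth $\Omega(\log n/\log\log n)$.

*Proof sketch.* We plant a solution at a random location in a random instance. A correct output is sensitive to every part of this solution, so some unit is the first to be sensitive to all parts. This event can be witnessed using only proper subsets of the parts. We choose the planted distribution so that these witnesses are little more likely than they are for independent parts. For independent parts, the switching lemma bounds their probability by about $n^{-(k+1)}$. There are only about $n^k$ units. Appendices A and B give the full proof.

**Arity Hierarchy.** An anonymous network of arity $r$ decides both clique problems. One local layer tests each tuple, and $r$ poolings, separated by rotations of the coordinates, take the disjunction. One more coordinate suffices to test domination. These networks have constant depth and width, which gives the following result.

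**Corollary 3.2 (Strict hierarchy).** For each $k\ge2$, an anonymous network of arity $k+1$ and constant depth and width decides Zero-Weight $(k+1)$-Clique. No network of arity $k$, constant depth and width $n^{o(1)}$ decides it, even with identifiers and randomness.

| Problem | Arity sufficient without identifiers | Arity necessary with identifiers |
|---|---|---|
| Zero-Weight $r$-Clique | $r$ | $r$ |
| $r$-Dominating Set | $r+1$ | $r$ |
| $r$-Clique | $r$ | $\lceil r/2\rceil$ |

*Table 1: Arity bounds at constant depth and width $n^{o(1)}$, for $r\ge3$.*

## 4 Sum Pooling and Attention

**Stable Sums.** Floating-point sums are inexact, so it is natural to require that a prediction survive small relative errors.

**Definition 4.1 (Stable decision).** A pooling layer may also have *sum channels*, whose entries encode nonnegative reals through a fixed table. If the true sum over the last coordinate is $s$, the layer may return any real $\hat s$ with $|\hat s-s|\le s/w$. The next layer is local and maps the results back to $w$ bits. The network *stably decides* a problem if, on each input, with probability at least $2/3$, it is correct for all permitted choices of the values $\hat s$.

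A signed sum is a difference of two nonnegative sums. Means and softmax attention are quotients of sums. The definition therefore includes graph transformers at arity two and triangular attention at arity three. Since $w$ can be increased by padding, it includes every tolerance $n^{-o(1)}$ at width $n^{o(1)}$.

**Theorem 4.2 (Stable sums).** Theorem 3.1 also holds for networks with sum channels that stably decide the problem.

*Proof sketch.* A nonnegative sum can be estimated from maxima of randomly rescaled terms. See Appendix C.1.

In this model the strict hierarchy does not need edge weights.

**Corollary 4.3 (Unweighted graphs).** For each $k\ge2$, some isomorphism-invariant property of unweighted graphs is stably decided by an anonymous network of arity $k+1$, constant depth and width $O(\log^2n)$. Every arity-$k$ network with identifiers that stably decides it obeys the bound of Theorem 3.1.

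The proof is in Appendix C.2.

**Exact Sums.** A *real network* has states in $\mathbb R^w$, and it pools each coordinate by an exact sum or maximum, or keeps it. Each local map $\phi_{l,\mathbf v}$ is a finite program of any length, built from real-analytic operations on open domains and from sign tests. This includes multilayer perceptrons with ReLU or analytic activations, and exact softmax attention.

For scalar node features $x\in\mathbb R^n$, let
$$E_r(x)=\sum_{i_1<\dots<i_r}\exp(x_{i_1}\cdots x_{i_r}).$$
An anonymous real network of arity $r$ and constant depth and width computes $E_r$.

**Theorem 4.4 (Exact arithmetic).** Let $r>k\ge2$. If a real network of arity $k$ with identifiers agrees with $E_r$ on a nonempty open set, then
$$Dw^{r+1}=\Omega(n^{r-k}).$$
Conversely, constant width and depth $O(n^{r-k})$ suffice.

*Proof sketch.* At a suitable point, $E_r$ has $\binom nr$ algebraically independent mixed derivatives. The derivatives of the network are polynomials in only $O(Dn^kw^{r+1})$ numbers. See Appendix C.3.

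## 5 Related Work

Without identifiers, the arity hierarchy follows from the construction of Cai, Fürer and Immerman (1992); see Morris et al. (2019) and Luo et al. (2022). With identifiers, Loukas (2020) proved depth–width bounds for local message passing. Grohe (2023) related polynomial-size GNNs with random initialization to threshold circuits. Soeteman et al. (2026) study identifier-independent queries, and Nerem et al. (2026) compare random-feature networks with the WL hierarchy under constraints that are uniform in the graph size. These works concern message passing. Sanford, Hsu and Telgarsky (2023) separate one layer of ordinary attention from third-order attention and conjecture a multilayer separation.

The closest work is Rossman (2008). He proved that $r$-Clique needs constant-depth circuits of size $\omega(n^{r/4})$, and hence more than $r/4$ first-order variables with arbitrary built-in relations. Together with an argument of Immerman, this shows that the variable hierarchy is strict on ordered graphs. Amano (2010) and Li, Razborov and Rossman (2017) extended the method to hypergraphs and other patterns. A preprint of He (2015) states the optimal bound of $r$ variables for $r$-Clique, also with built-in arithmetic. Fixed first-order formulas correspond to constant $w$ and $D$ in our model. Our separation of consecutive arities is explicit, and it allows arbitrary maps on $n^{o(1)}$ bits, or growing depth.

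Lemma A.1 and the use of a first fully sensitive gate adapt Rossman's method. What we add is the use of correlated planted labels, and a transfer from independent to correlated labels through cylinder intersections. Part (b) uses the discrepancy bound of Babai, Nisan and Szegedy (1992) and a gadget like that of Pătraşcu and Williams (2010). Part (c) uses the sum-of-squares idea of Behrend (1946), as in the reduction from $r$-SUM to $r$-Clique by Abboud, Lewi and Williams (2014). The estimator for sums is due to Cohen (1997). Transcendence degree is a classical tool in algebraic complexity (Bürgisser, Clausen and Shokrollahi, 1997, Chapter 5).

## 6 Conclusion

Identifiers and random features do not collapse the arity hierarchy. It is strict at every level with max pooling, with stable sums and attention, and for exact real computation. Our results do not cover Boolean decisions that rely on exact sums, or structural encodings precomputed from the graph. For the former we expect an obstacle like the one in the congested clique, where lower bounds imply new circuit lower bounds (Drucker, Kuhn and Oshman, 2014). The gaps in the last two rows of Table 1 also remain open.

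# Appendix

Appendix A bounds the probability that one unit of a network is sensitive to several random changes of its input. Appendix B uses this bound to prove Theorem 3.1. Appendix C proves the results on sums.

## A Sensitivity of Networks with Identifiers

### A.1 Gates

We write a deterministic network as a circuit of bounded fan-in whose gates hold strings. There is an input gate for each feature $X(u,v)$. The initial states are constants and need no gates. A local layer has one gate per tuple, with at most $b=k^k+k^2$ children.

A pooling layer has two gates for each tuple $(\mathbf v',j)\in V^{k-1}\times V$.

- The *prefix gate* holds the maxima of the pooled channels over the tuples $(\mathbf v',u)$ with $u\le j$. Its children are the old state at $(\mathbf v',j)$ and, if $j>1$, the prefix gate at $(\mathbf v',j-1)$.
- The *state gate* holds the new state. Its children are the old state at $(\mathbf v',j)$ and the prefix gate at $(\mathbf v',n)$.

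There are at most $2Dn^k$ non-input gates. The *view* $F_g$ of such a gate $g$ is the list of the values of its children. The view determines the value of $g$.

### A.2 Hybrid Inputs

Our inputs have the form $G(x)$ with $x\in\Sigma^I$. Here $I$ is a set of *positions*, $\Sigma$ is a finite set of *labels*, and each feature of $G(x)$ depends on at most two labels. We regard gates and views as functions of $x$.

Fix a constant number $e\ge3$ of *slots*. We draw three independent objects: a uniform *background* $x\in\Sigma^I$, a random *placement* $(i_1,\dots,i_e)$ of distinct positions, and random *new labels* $y\in\Sigma^e$. For $S\subseteq[e]$, let $x^S$ be $x$ with the label at $i_j$ replaced by $y_j$ for every $j\in S$.

For $j\in U\subseteq[e]$, a function $F$ is *sensitive to $j$ within $U$* if $F(x^S)\ne F(x^{S\cup\{j\}})$ for some $S\subseteq U\setminus\{j\}$. This event does not involve the new labels outside $U$.

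Let $R(g)$ be the set of slots to which gate $g$ is sensitive within $[e]$. Then $g(x^S)=g(x^{S\cap R(g)})$ for all $S$. Consequently,

$$\text{if } g' \text{ is a child of } g \text{ and } j\in R(g')\subseteq U,\text{ then } F_g \text{ is sensitive to } j \text{ within } U. \tag{A.1}$$

### A.3 Independent Labels

We use the switching lemma in its decision-tree form (Håstad, 1986; Beame, 1994). A *$p$-restriction* leaves each Boolean variable free independently with probability $p$, and otherwise assigns it a uniform bit. There is an absolute constant $K\ge1$ with the following property. If a DNF has at most $s$ literals per term, then after a $p$-restriction it has a decision tree of depth at most $t$, except with probability $(Kps)^t$.

**Lemma A.1.** Suppose that $D\le n$ and that $y$ is uniform. Let $U\subseteq[e]$ be nonempty, and suppose that each value of $(i_j)_{j\in U}$ has probability at most $1/M$, where $M\le n^r$. Then for each non-input gate $g$,
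$$\Pr\big[F_g\text{ is sensitive within }U\text{ to every }j\in U\big]\le \frac{\Lambda}{M},\qquad \Lambda=(w\log n)^{CD},$$
where $C\ge1$ depends only on $k,r,e$ and $n$ is sufficiently large.

*Proof.* Draw two independent uniform labels for each position, and a uniform selector $z\in\{0,1\}^I$. Use the selected labels as the background and the unselected label at $i_j$ as $y_j$. This gives the required distribution. Now fix all the pairs of labels. Every gate becomes a function of $z$, and $x^S$ corresponds to the string $z^S$ obtained by flipping the bits $i_j$, $j\in S$.

*Step 1: restricting the network.* Put
$$t=2w+\lceil(k+r+2)\log n\rceil,\qquad T=wt,\qquad p=\frac1{2KbT}.$$
We apply one independent $p$-restriction per layer. We maintain that the whole value of each gate processed so far is computed by a decision tree of depth at most $T$. This holds for input gates, which depend on at most two bits.

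Consider a gate in the next layer. Its *tests* are the Boolean functions "this channel is at least $a$", where the state of a local gate counts as one channel. It has at most $w2^w\le2^{2w}$ tests.

A test of a local gate or of a kept channel has a decision tree of depth at most $bT$. A test of a pooled channel is a disjunction of decision trees of depth at most $T$. Each test is therefore a DNF with at most $bT$ literals per term. After the next restriction it has depth at most $t$, except with probability $2^{-t}$. Binary search recovers all channels with at most $w$ tests, so the gate then has depth at most $T$.

The composed restriction $\rho$ is a $p^D$-restriction. The probability that any step fails is at most
$$2Dn^k\,2^{2w}\,2^{-t}\le n^{-r}\le 1/M.$$
If no step fails, $F_g$ restricted by $\rho$ has a decision tree of depth at most $bT$.

*Step 2: counting placements.* Fix such a $\rho$, such a tree, and a string $z$ consistent with $\rho$. We count the tuples $(i_j)_{j\in U}$ of free positions for which $F_g$ is sensitive within $U$ to every slot of $U$.

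Let $U_0\subsetneq U$. Some position $i_j$ with $j\in U\setminus U_0$ must be queried on the path of some $z^S$ with $S\subseteq U_0$. Otherwise, for each $S\subseteq U$, the strings $z^S$ and $z^{S\cap U_0}$ would follow the same path, and $F_g$ would not be sensitive to the slots of $U\setminus U_0$.

Starting from $U_0=\emptyset$, we can thus reveal the tuple one slot at a time. Each step has at most $e$ choices of slot and $2^ebT$ choices of position. There are at most $(e2^ebT)^e$ such tuples.

*Step 3: removing the restriction.* Generate $z$ by filling the free variables of $\rho$ uniformly. Then $z$ is uniform and independent of the set of free variables. The event $\mathcal E$ in the lemma depends only on $z$ and the placement. Hence
$$p^{D|U|}\Pr[\mathcal E]=\Pr[\mathcal E\text{ and all }i_j,\ j\in U,\text{ are free}]\le\frac{1+(e2^ebT)^e}{M}.$$
Since $T$ and $1/p$ are $O(w^2\log n)$, the lemma follows. ∎

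## B Proof of Theorem 3.1

Throughout, $n$ is sufficiently large. Fix disjoint node sets $V_1,\dots,V_r$, each of size $m=\lfloor n/(2r)\rfloor$. A *transversal* consists of one node from each part. In all three cases a uniform transversal determines the placement. Unless stated otherwise, the remaining nodes are isolated.

### B.1 The Planting Argument

Let $\nu$ be the uniform distribution on $\Sigma^e$. We will choose a set $H\subseteq\Sigma^e$ and draw $y$ from the uniform distribution $\mu$ on $H$.

A *cylinder* is a subset of $\Sigma^e$ for which membership does not depend on some coordinate. Call $g$ a *meeting gate* if $R(g)=[e]$ and $R(g')\ne[e]$ for all its children $g'$. Input gates are never meeting gates, because $e\ge3$. The sets $R(g')$ of the children of a meeting gate cover $[e]$.

For each problem we will verify four conditions.

1. If $y\in H$, then $G(x^{[e]})$ is a yes-instance.
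2. For uniform $x$, the graph $G(x)$ is a yes-instance with probability at most $1/n$.
3. Every cylinder $E$ satisfies
$$\mu(E)\le n^{1/4}\nu(E)+n^{-r}. \tag{B.1}$$
4. If $D\le n$ and $y\sim\mu$, each gate of a deterministic network is a meeting gate with probability $O(\Lambda n^{-k-3/4})$.

Inequality (B.1) is affine in $\mu(E)$ and $\nu(E)$. It therefore remains valid when $E$ depends on the background and the placement and we average over both.

**Lemma B.1.** Conditions 1–4 imply the bound of Theorem 3.1.

*Proof.* Run constantly many independent copies of the network in parallel and take their majority. This multiplies $w$ by a constant, adds one layer, and reduces the error to at most $1/(2e+2)$. It suffices to prove the bound for the resulting network. By averaging, we can fix its randomness so that, with probability at least $1/2$, it is correct on all $e+1$ inputs
$$G(x^{[e]})\quad\text{and}\quad G(x^{[e]\setminus\{j\}}),\ j\in[e].$$

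The first input is a yes-instance by condition 1. The event that $G(x^{[e]\setminus\{j\}})$ is a yes-instance is a cylinder in $y$. Under $\nu$ it has probability at most $1/n$ by condition 2, so under $\mu$ it has probability $o(1)$.

With probability at least $1/2-o(1)$, the output gate is therefore sensitive to every slot. In that case the first gate in topological order with $R(g)=[e]$ is a meeting gate.

Suppose that $\Lambda\le n^{1/2}$. Then $D\le\log n$. By condition 4, the probability that a meeting gate exists is at most
$$2Dn^k\cdot O(\Lambda n^{-k-3/4})=O(n^{-1/4}\log n),$$
a contradiction. Hence $(w\log n)^{CD}>n^{1/2}$, which is the required bound. ∎

We will use the following count twice. For $s\ge2$, the number of zero-sum $s$-tuples in $\{-Q,\dots,Q\}$ is at least
$$\big((2Q+1)/(2s)\big)^{s-1}. \tag{B.2}$$
Indeed, the first $s-1$ entries may be any integers of absolute value at most $Q/s$.

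### B.2 Zero-Weight Clique

The graph is complete $r$-partite on $V_1,\dots,V_r$. The positions are its edges, and the labels are weights in $\Sigma=\{-Q,\dots,Q\}$, where $Q=n^{r+1}$. The $e=\binom r2$ slots are the edges of $K_r$, placed on the transversal. Let $H$ be the set of zero-sum tuples.

Condition 1 is immediate. Each of the $m^r$ cliques has weight zero with probability at most $1/|\Sigma|$, which gives condition 2. Any $e-1$ coordinates of a tuple in $H$ determine the last. By (B.2), every cylinder thus satisfies $\mu(E)\le(2e)^{e-1}\nu(E)$, which gives condition 3.

Suppose that $g$ is a meeting gate, and let $R_1,R_2,\dots$ be the sets $R(g')$ of its children. Let $a$ be the largest index for which $U'=R_1\cup\dots\cup R_a$ is a proper subset of $[e]$. Then $U'$ and $R_{a+1}$ are proper sets of edges that together cover $K_r$.

One of these two sets touches all $r$ vertices. Otherwise the first would miss a vertex $u$ and the second a vertex $v$. The edge $uv$, or any edge at $u$ if $u=v$, would then be uncovered. Call the set that touches all vertices $U$. By (A.1), $F_g$ is sensitive within $U$ to every slot of $U$.

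For a fixed $U$, this event is a cylinder because $U\ne[e]$. The placement of $U$ determines the whole transversal, so Lemma A.1 applies with $M=m^r$. By (B.1) and a union bound over $U$, the probability that $g$ is a meeting gate is at most
$$2^e\big(n^{1/4}\Lambda m^{-r}+n^{-r}\big).$$
Since $r\ge k+1$, condition 4 holds. This proves part (a). ∎

### B.3 Dominating Set

Here the positions are the nodes of $V_1\cup\dots\cup V_r$. There are $e=r$ slots, and slot $j$ is placed on the transversal's node in $V_j$.

**The planted distribution.** For $a_1,\dots,a_r\in\{0,1\}^q$, the generalized inner product is
$$\operatorname{GIP}_q(a_1,\dots,a_r)=\sum_{c=1}^q\prod_{j=1}^r a_{j,c}\pmod 2.$$
Babai, Nisan and Szegedy (1992) proved that there is $\gamma=\gamma(r)<1$ such that, for all $q$ and every intersection $E$ of cylinders,
$$\big|\mathbb E\big[\mathbf 1_E\,(-1)^{\operatorname{GIP}_q}\big]\big|\le\gamma^q \tag{B.3}$$
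under the uniform distribution.

Choose $\varepsilon\in(0,1/2)$ with binary entropy at most $1/(12(r+1))$. Then choose a constant $q$ with $\gamma^{q\varepsilon}\le1/4$. Put $L=\lceil2(r+1)\log n\rceil$. A label consists of $L$ blocks of $q$ bits. Let $H$ be the set of $r$-tuples of labels whose generalized inner product is zero in every block.

In one block, $\mathbb E[(-1)^{\operatorname{GIP}_q}]$ is nonnegative. It equals the probability that the linear form in $a_r$ vanishes identically. By (B.3) it is at most $1/4$. Hence
$$2^{-L}\le\nu(H)\le(5/8)^L\le n^{-(r+1)}. \tag{B.4}$$

We claim that (B.1) holds for every *intersection* $E$ of cylinders. For $P\subseteq[L]$, let $\chi_P$ be the product of $(-1)^{\operatorname{GIP}_q}$ over the blocks in $P$. Since $\mathbf 1_H=2^{-L}\sum_P\chi_P$, (B.4) gives
$$\mu(E)\le\sum_{P\subseteq[L]}\big|\mathbb E_\nu[\mathbf 1_E\chi_P]\big|.$$

By the choice of $\varepsilon$, at most $2^{L/(12(r+1))}\le n^{1/4}$ sets have $|P|\le\varepsilon L$. Each contributes at most $\nu(E)$.

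For a larger $P$, fix the blocks outside $P$. Then $E$ is still an intersection of cylinders, and $\chi_P=(-1)^{\operatorname{GIP}_{q|P|}}$. By (B.3), the term is at most $\gamma^{q\varepsilon L}\le4^{-L}$. These terms sum to at most $2^{-L}\le n^{-r}$. This proves the claim, and in particular condition 3.

**The graph.** Make $V_1\cup\dots\cup V_r$ a clique. Add two kinds of nodes, with no edges among them.

- For each $j$, add $r+1$ *guards*, each adjacent exactly to $V_j$.
- For each block $\ell\in[L]$ and each $(a_1,\dots,a_r)$ with $\operatorname{GIP}_q=1$, add a *constraint node*. It is adjacent to $v\in V_j$ if and only if block $\ell$ of the label of $v$ differs from $a_j$.

This adds $O(\log n)$ nodes. Add further guards for $V_1$ to reach $n$ nodes.

A dominating set of size $r$ cannot contain all the guards of a part, so it meets every part and is a transversal. A transversal fails to dominate a constraint node exactly when its blocks equal that node's tuple $(a_1,\dots,a_r)$. Thus the dominating sets of size $r$ are precisely the transversals whose labels lie in $H$. This gives condition 1, and together with (B.4) it gives condition 2.

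**Meeting gates.** Suppose that $g$ is a meeting gate. Each slot $j$ belongs to $R(g')$ for some child $g'$, and $R(g')$ omits some slot $\sigma(j)\ne j$. By (A.1), the following event occurs:
$$E_\sigma=\bigcap_{j=1}^r\big\{F_g\text{ is sensitive to }j\text{ within }[r]\setminus\{\sigma(j)\}\big\}.$$

Fix $\sigma$. For each background and placement, $E_\sigma$ is an intersection of cylinders in $y$. It also implies that $F_g$ is sensitive within $[r]$ to every slot. Under $\nu$, its probability is therefore at most $\Lambda m^{-r}$ by Lemma A.1. By the claim and a union bound over $\sigma$, the probability under $\mu$ that $g$ is a meeting gate is at most
$$r^r\big(n^{1/4}\Lambda m^{-r}+n^{-r}\big).$$
Since $r\ge k+1$, condition 4 holds. This proves part (b). ∎

### B.4 Clique

Positions and slots are as in Appendix B.3.

**The planted distribution.** Let $\Sigma_0=\{-Q,\dots,Q\}^d$. By (B.2), at least $|\Sigma_0|^{r-1}(2r)^{-d(r-1)}$ tuples in $\Sigma_0^r$ sum to zero. They have at most $(2dQ^2+1)^{r^2}$ different Gram matrices. Let $\Gamma$ be the most frequent one, and let $H_0$ be the set of all tuples in $\Sigma_0^r$ with Gram matrix $\Gamma$. Every tuple in $H_0$ sums to zero, because
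$$\|a_1+\dots+a_r\|^2=\sum_{i,j}\Gamma_{ij}=0.$$

Put $\varepsilon=1/(4(r+2))$. Choose a constant $d>4r^2/\varepsilon$ and then a sufficiently large constant $Q$. The counts above give $|H_0|\ge|\Sigma_0|^{r-1-\varepsilon}$.

Let $L$ be the least integer with $N:=|\Sigma_0|^L\ge n^{r+1}$, so that $N\le n^{r+2}$. Put $\Sigma=\Sigma_0^L$, and let $H$ consist of the tuples that lie in $H_0$ in every block. Any $r-1$ coordinates of a tuple in $H$ determine the last, and $|H|\ge N^{r-1-\varepsilon}$. Hence $\nu(H)\le1/N$, and every cylinder satisfies
$$\mu(E)\le N^\varepsilon\nu(E)\le n^{1/4}\nu(E).$$
This is condition 3.

**The graph.** For $i\ne j$, join $u\in V_i$ to $v\in V_j$ if, in every block, their vectors have squared norms $\Gamma_{ii}$ and $\Gamma_{jj}$ and inner product $\Gamma_{ij}$. There are no other edges. The $r$-cliques are precisely the transversals whose labels lie in $H$. This gives conditions 1 and 2.

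**Meeting gates.** Suppose that $g$ is a meeting gate. Some union $U$ of the sets $R(g')$ of its children satisfies $r/2\le|U|<r$. If one of these sets has size at least $r/2$, take that set. Otherwise, add the sets one at a time until their union first has size at least $r/2$.

By (A.1), $F_g$ is sensitive within $U$ to every slot of $U$. For a fixed $U$ this event is a cylinder, and Lemma A.1 applies with $M=m^{|U|}$. Since $r>2k$, we have $|U|\ge k+1$. The probability that $g$ is a meeting gate is therefore at most $2^rn^{1/4}\Lambda m^{-(k+1)}$. This is condition 4, and it proves part (c). ∎

## C Sum Pooling: Proofs

### C.1 Proof of Theorem 4.2

We may assume that $D,w\le n$, since otherwise the bound is trivial. We replace every sum channel by max channels.

For each sum channel in each layer, draw independent exponential variables $\xi_{u,j}$ of mean one, for $u\in V$ and $j\in[J]$. These are part of the network's randomness. To estimate $s=\sum_u a_u$, compute
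$$Z_j=\max_u\frac{a_u}{\xi_{u,j}},\qquad \hat s=\frac{J}{\sum_{j}1/Z_j}.$$
If $s=0$, then all $Z_j$ vanish and we set $\hat s=0$.

The terms $a_u$ depend only on earlier layers, so they are independent of these exponentials. If $s>0$, the variables $s/Z_j$ are therefore independent exponentials of mean one. Their average is within $1/(2w)$ of one except with probability $2\exp(-\Omega(J/w^2))$. When it is, $|\hat s-s|\le s/w$. There are at most $Dwn^k$ sums, so some $J=O(w^2\log n)$ makes all estimates permissible with probability at least $0.99$.

Once the exponentials are fixed, $a_u/\xi_{u,j}$ takes at most $n2^w$ values for each channel and each $j$. An added local layer encodes it by its rank among these values, using $O(w+\log n)$ bits. Max pooling of the ranks determines $Z_j$ exactly. The following local layer computes $\hat s$ and applies the original map.

The result is a max-pooling network of arity $k$, depth at most $2D$ and width $(w\log n)^{O(1)}$. Its error is at most $1/3+0.01$, which constantly many repetitions reduce below $1/3$. Theorem 3.1 now gives the bound. ∎

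### C.2 Proof of Corollary 4.3

Put $r=k+1$ and $B=\lfloor\log^2n\rfloor$. The *leaf count* of a node is its number of neighbors of degree one. Consider the following property: there are $r$ nodes such that every leaf count in $[B]$ that occurs in the graph occurs on a neighbor of one of them.

For the upper bound, take $w=\Theta(B)$ sufficiently large, with $w\ge4(B+1)$. Rounding an approximate sum then recovers any integer count up to $B$ and recognizes larger counts. Two sums identify the nodes of degree one and the leaf counts. Encode each leaf count in $[B]$ as a one-hot vector. Max pooling then gives the set of these counts that occur in the graph, and the set that occur next to each node. One local layer tests every $r$-tuple, and $r$ poolings take the disjunction.

For the lower bound, take the graph of Appendix B.3 without its padding. Number its $O(\log n)$ guards and constraint nodes, and attach $j+1$ new leaves to the $j$-th. Pad with isolated nodes. For large $n$, these nodes have distinct leaf counts in $[B]$, and all other nodes have leaf count zero.

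A leaf is adjacent to at most one guard, so $r$ nodes can cover the $r+1$ guards of a part only if one of them lies in that part. The property therefore holds exactly when some transversal has its labels in $H$. Conditions 1–4 hold as in Appendix B.3, and Appendix C.1 extends the bound to stable sums. ∎

### C.3 Proof of Theorem 4.4

**Fixing the branches.** Go through the finitely many sign tests of the network in order, including the comparisons made in max pooling. Suppose that all earlier outcomes are constant on an open ball where the network equals $E_r$. The next tested quantity is analytic on this ball. It either vanishes identically or has a constant nonzero sign on a smaller ball.

We thus obtain a ball on which all outcomes are constant. On this ball, each local map acts as a fixed analytic function. Each pooling is a sum or a fixed selection.

**Derivatives of the target.** For an $r$-element set $S\subseteq[n]$, write $x_S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial/\partial x_i$. Only one term of $E_r$ survives $\partial_S$, and
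$$\partial_SE_r(x)=P_r(x_S)\exp(x_S).$$
Here $P_r$ is the nonzero integer polynomial defined by $(t\,\tfrac{d}{dt})^r\exp(t)=tP_r(t)\exp(t)$.

Let $p_1,\dots,p_n$ be distinct primes. The points with $x_i=q_i\sqrt{p_i}$ and $q_i\in\mathbb Q\setminus\{0\}$ are dense. Choose one in the ball at which all $P_r(x_S)$ are nonzero. The numbers $x_S$ are nonzero rational multiples of square roots of distinct squarefree integers, so they are linearly independent over $\mathbb Q$.

The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. The factors $P_r(x_S)$ are nonzero algebraic numbers. Hence the $\binom nr$ numbers $\partial_SE_r(x)$ are algebraically independent over $\mathbb Q$.

**Derivatives of the network.** The network evaluates at most $Dn^k$ local maps. Each has at most $bw$ inputs and $w$ outputs. List their partial derivatives of orders $1$ to $r$, at the points where they are evaluated on input $x$. The list has at most $Dn^kw(bw+1)^r$ entries.

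By the chain rule and induction over the layers, every derivative of the output of order $1$ to $r$ is an integer polynomial in these entries. A field generated by $s$ numbers has transcendence degree at most $s$. Therefore
$$Dn^kw(bw+1)^r\ge\binom nr,$$
which gives $Dw^{r+1}=\Omega(n^{r-k})$.

**The upper bound.** Go through the increasing tuples $(u_1,\dots,u_{r-k})$ one at a time. For each, a local layer uses the identifiers to write $x_{v_k}\mathbf 1[v_k=u_j]$ into channel $j$. Sum pooling then delivers $x_{u_1},\dots,x_{u_{r-k}}$ to every tuple. Each $\mathbf v$ with $v_1<\dots<v_k<u_1$ adds the corresponding term of $E_r$ to an accumulator. Finally, $k$ poolings add up all the accumulators. This takes constant width and $O(n^{r-k})$ layers. ∎
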